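\documentclass[prl,onecolumn,amsmath,amssymb,11pt]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\aden}{\mu_{\mathrm{Airy}}}

\begin{document}

\title{Coherent states give the left tail of the narrow wedge KPZ equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the left-tail large deviation principle for the Kardar--Parisi--Zhang (KPZ) equation with narrow wedge initial condition. Its two inputs are the Borodin--Gorin identity and the description of the Airy point process as the spectrum of the stochastic Airy operator. Testing this operator on coherent states reduces the upper bound to one Gaussian integral, and the lower bound to one Cameron--Martin shift and Jensen's inequality. The result gives the logarithm of the tail probability to leading order, uniformly over times bounded away from zero. It therefore also yields the finite-time crossover between the exponents $3$ and $5/2$. The same proof covers the narrow wedge half-space equation with boundary parameter $-1/2$, for which the rate function is halved.
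\end{abstract}

\maketitle

The Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ} is the basic continuum model of a randomly growing interface. In one dimension it reads
\begin{equation}\label{eq:KPZ}
\partial_t h=\partial_x^2h+(\partial_xh)^2+\xi ,
\end{equation}
where $\xi$ is Gaussian white noise with covariance $2\delta(t-t')\delta(x-x')$. We study the narrow wedge Hopf--Cole solution $h(t,x)=\log Z(2t,x)$, where $Z$ solves the standard multiplicative stochastic heat equation started from $\delta_0$. Set $\cH(t)=h(t,0)+t/12$. At large times $\cH(t)$ has Tracy--Widom fluctuations of size $t^{1/3}$ \cite{ACQ}.

A downward deviation of size $t$ has probability $\Prob(\cH(t)\le zt)=\exp(-t^2\Phi_-(z)+o(t^2))$, where $z<0$ and
\begin{equation}\label{eq:Phi}
\Phi_-(z)=\frac{4}{15\pi^6}(1-\pi^2z)^{5/2}-\frac{4}{15\pi^6}+\frac{2}{3\pi^4}z-\frac{1}{2\pi^2}z^2 .
\end{equation}
This function behaves like $|z|^3/12$ as $z\to0$ and like $4|z|^{5/2}/(15\pi)$ as $z\to-\infty$. It was predicted by Sasorov, Meerson and Prolhac \cite{SMP}. Corwin, Ghosal, Krajenbrink, Le Doussal and Tsai \cite{CGKLT} derived it, together with its half-space and general-$\beta$ versions, from a formal edge limit of the Coulomb-gas large deviation principle (LDP). They also stated finite-time bounds, which are proved in \cite{CG} using Painlev\'e~II asymptotics. See \cite{Kim,Zhong} for half-space analogues and improvements.

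The first rigorous proof of \eqref{eq:Phi} is due to Tsai \cite{Tsai}, and it is the closest work to ours. It counts the eigenvalues of the stochastic Airy operator through the explosions of a Riccati diffusion, localizes the count to mesoscopic intervals, and compares Dirichlet and periodic Hill operators on each interval. Cafasso and Claeys \cite{CC} and Charlier, Claeys and Ruzza \cite{CCR} treat the full-space case by Riemann--Hilbert steepest descent. They obtain lower-order terms, which we do not, and the estimates of \cite{CCR} are uniform in time. Large deviations of the Airy point process itself, and of the Airy line ensemble, are studied in \cite{Zhong,QR} by considerably longer arguments.

In this Letter we prove the LDP, its half-space and general-$\beta$ versions, and the finite-time bounds by a single argument. We keep Tsai's choice of operator and his optimal drift. The diffusion, the localization and the comparison of boundary conditions all disappear. In their place we use the coherent-state method of Berezin and Lieb \cite{Berezin,Lieb73}, familiar from Thomas--Fermi theory \cite{Lieb81}, which here amounts to Plancherel's theorem and the inequalities of Bessel and Jensen.

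We begin with the identity that links KPZ to random matrices. Fix $\beta>0$, let $\{-\Lambda_i\}_{i\geq1}$ be the Airy$_\beta$ point process, and write
\[
\theta=t^{1/3},\qquad \varphi(u)=\log(1+e^{\theta u}).
\]
We consider random variables $\cH_\beta(t)$ such that, for some constant $b>0$ and all $t>0$, $s\in\R$,
\begin{equation}\label{eq:id}
\E\exp\big(-b\,e^{\cH_\beta(t)+\theta s}\big)=Q(s):=\E\exp\Big(-\frac\beta2\sum_{i\ge1}\varphi(s-\Lambda_i)\Big).
\end{equation}
Borodin and Gorin \cite[Theorem 2.1]{BG} proved \eqref{eq:id} for $\cH_2=\cH$, with $b=1$. With $\beta=1$ and $b=1/4$ it holds for $h(t,0)+t/12$, where $h$ is the narrow wedge solution on the half-line with $\partial_xh(t,0)=-1/2$ \cite{BBCW,Parekh}. The general-$\beta$ polymer of Gorin and Sodin \cite{GS} enters \cite{CGKLT} through the same identity.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and assume \eqref{eq:id}. For every $t_0>0$,
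\begin{equation}\label{eq:main}
\log\Prob\big(\cH_\beta(t)\le-st^{1/3}\big)=-(1+o(1))\,\frac\beta2\,t^2\,\Phi_-\big(-st^{-2/3}\big)
\qquad\text{as }s\to\infty,
\end{equation}
uniformly in $t\ge t_0$. In particular, for every $z<0$,
\begin{equation}\label{eq:LDP}
\lim_{t\to\infty}t^{-2}\log\Prob\big(\cH_\beta(t)\le zt\big)=-\frac\beta2\,\Phi_-(z).
\end{equation}
\end{theorem}

We first split the rate function into two energies and introduce the coherent states. We then bound $Q$ from above and from below, and finally pass from $Q$ to the tail.

\medskip
\noindent{\bf Fermi momentum and rate function.}
Put $\Psi(r)=t^2\Phi_-(-r/\theta^2)$ for $r\ge0$. For $y\ge0$ let $k(y)=\sqrt{y+\theta^2/\pi^2}-\theta/\pi$ be the nonnegative root of
\begin{equation}\label{eq:k}
k^2+\frac{2\theta}{\pi}k=y ,
\end{equation}
and let $k(y)=0$ for $y<0$. Differentiating \eqref{eq:Phi} gives $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\theta k/\pi$. Since $\dd y=2(k+\theta/\pi)\,\dd k$, it follows that $\Psi'=\frac{2\theta}{3\pi}k^3+\frac{\theta^2}{\pi^2}k^2$. Thus
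\begin{equation}\label{eq:split}
\Psi=F+W,\qquad F(r)=\frac{2\theta}{3\pi}\int_0^rk(y)^3\,\dd y,\qquad W(r)=\frac{\theta^2}{\pi^2}\int_0^rk(y)^2\,\dd y .
\end{equation}
Below, $F$ will be the energy of a Fermi sea with Fermi momentum $k$, and $W$ the cost of shifting the noise.

By \eqref{eq:k}, $k(\lambda y)\le\lambda k(y)$ for $\lambda\ge1$, and $k(y)\le\min\{\sqrt y,\pi y/(2\theta)\}$. Integrating twice gives
\begin{equation}\label{eq:Psi}
\Psi(\lambda r)\le\lambda^3\Psi(r)\quad(\lambda\ge1),\qquad
\Psi(r)\le\min\Big\{\frac{4\theta}{15\pi}r^{5/2},\ \frac{r^3}{12}\Big\}.
\end{equation}
Equation \eqref{eq:k} also shows that $\theta k(y)$, and hence $\Psi$, increases with $t$. Therefore $\Psi(s)/s\to\infty$ as $s\to\infty$, uniformly in $t\ge t_0$.

\medskip
\noindent{\bf Stochastic Airy operator and coherent states.}
Let $B$ be a standard Brownian motion, $\bar B(x)=\int_x^{x+1}B(y)\,\dd y$, and $\sigma=2/\sqrt\beta$. Let $L^*$ be the space of functions $f\in H^1(0,\infty)$ with $f(0)=0$ and $\int x|f|^2<\infty$. The stochastic Airy operator $-\partial_x^2+x+\sigma B'$ is defined by the quadratic form
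\begin{equation}\label{eq:form}
\cE_B(f)=\int_0^\infty\big(|f'|^2+x|f|^2\big)\dd x
+\sigma\int_0^\infty\Big(|f|^2\bar B'-(|f|^2)'(B-\bar B)\Big)\dd x,\qquad f\in L^*.
\end{equation}
For deterministic $f$ of compact support, the last integral equals $-\int(|f|^2)'B\,\dd x=\int|f|^2\,\dd B$.

Our second input is due to Ram\'irez, Rider and Vir\'ag \cite[Theorem 1.1 and Section 2]{RRV}. Almost surely $\cE_B$ is closed and bounded below, and has an orthonormal eigenbasis $f_i\in L^*$ with eigenvalues $\Lambda_i\uparrow\infty$. The points $-\Lambda_i$ form the Airy$_\beta$ process. In particular,
\begin{equation}\label{eq:spec}
\cE_B(f)=\sum_i\Lambda_i|\langle f_i,f\rangle|^2,\qquad f\in L^* .
\end{equation}

Take $g(x)=\sqrt{2/\pi}\,\sin x\;\ind_{[0,\pi]}(x)$, so that $\int g^2=\int(g')^2=1$ and $\int xg^2=\pi/2$. Extend the $f_i$ by zero to $\R$. For $(p,q)\in\R^2$ define
\[
g_{p,q}(x)=e^{\mathrm{i}px}g(x-q),\qquad m_i(p,q)=|\langle f_i,g_{p,q}\rangle|^2,\qquad \dd\Gamma=\frac{\dd p\,\dd q}{2\pi}.
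\]
By Bessel's inequality and Parseval's identity,
\begin{equation}\label{eq:Bessel}
\sum_im_i(p,q)\le1,\qquad\text{with equality if }q\ge0 .
\end{equation}
Plancherel's theorem, applied to $g(\cdot-q)f_i$ and to its derivative, gives
\begin{equation}\label{eq:Planch}
\int m_i(p,q)\frac{\dd p}{2\pi}=\int g(x-q)^2|f_i(x)|^2\,\dd x,\qquad
\int p^2m_i\,\dd\Gamma=\|f_i'\|^2+1 .
\end{equation}
In the second formula the cross term vanishes because $\int gg'=0$. The first formula shows that $m_i\,\dd\Gamma$ is a probability measure on $\{q>-\pi\}$.

\medskip
\noindent{\bf Upper bound.}
We fill a deterministic region of phase space with coherent states. The resulting energy is an affine function of the noise, so it is Gaussian. This is a many-particle version of the single trial function used for the Tracy--Widom left tail in \cite[Section 4]{RRV}. A variational principle for sums of eigenvalues is also used in \cite{Tsai}, on each mesoscopic interval.

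\begin{lemma}\label{lem:up}
For all $t>0$ and $s\ge3$, we have $Q(s)\le\exp\big(-\frac\beta2\Psi(s-3)\big)$.
\end{lemma}

\begin{proof}
Let $r=s-3$ and $D=\{(p,q):0\le q\le r,\ |p|\le k(r-q)\}$. Since $\varphi(u)\ge\theta u_+$ and $0\le\int_Dm_i\,\dd\Gamma\le1$, equations \eqref{eq:spec} and \eqref{eq:Bessel} give
\[
\sum_i\varphi(s-\Lambda_i)\ \ge\ \theta\sum_i(s-\Lambda_i)\int_Dm_i\,\dd\Gamma
\ =\ \theta\int_D\big(s-\cE_B(g_{p,q})\big)\dd\Gamma .
\]
The sum and the integral may be exchanged because only finitely many $s-\Lambda_i$ are positive. For $q\ge0$,
\[
\cE_B(g_{p,q})=p^2+q+1+\frac\pi2+\sigma\int g(x-q)^2\,\dd B(x).
\]
Moreover $1+\pi/2<3$, and by \eqref{eq:k},
\[
\int_{|p|\le k(y)}(y-p^2)\frac{\dd p}{2\pi}=\frac{2}{3\pi}k(y)^3+\frac{2\theta}{\pi^2}k(y)^2 .
\]
Taking $y=r-q$, we obtain
\[
\sum_i\varphi(s-\Lambda_i)\ge F(r)+2W(r)-\sigma\int\rho\,\dd B,
\qquad \rho(x)=\frac\theta\pi\int_0^rk(r-q)\,g(x-q)^2\,\dd q .
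\]
Convolution with the probability density $g^2$ does not increase the $L^2$ norm, so $\|\rho\|^2\le W(r)$. As $\sigma^2=4/\beta$, we have $\E\exp(\frac\beta2\sigma\int\rho\,\dd B)=\exp(\frac\beta2\|\rho\|^2)$. Hence
\[
Q(s)\le\exp\Big(-\frac\beta2\big(F(r)+2W(r)\big)+\frac\beta2W(r)\Big)=\exp\Big(-\frac\beta2\Psi(r)\Big).\qedhere
\]
\end{proof}

\medskip
\noindent{\bf Lower bound.}
We now shift the noise so that a region of the same shape becomes the classical Fermi sea. Up to a factor $1-\eps$, the shift is the optimal drift found in \cite{Tsai}. The remaining noise has to be controlled only on an event of fixed positive probability, and for this the elementary form bound of \cite[Section 2]{RRV}, which we rederive, is enough.

\begin{lemma}\label{lem:low}
Let $0<\eps\le\frac12$ and $t_0>0$. There are constants $M=M(\beta,\eps)\geq0$ and $C=C(\beta,t_0)$ such that for all $s\ge0$ and $t\ge t_0$,
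\[
Q(s)\ge\frac14\exp\Big(-\frac\beta2\Psi(r+\pi)-Cr\Big),\qquad\text{where } r=1+\frac{s+M}{1-\eps}.
\]
\end{lemma}

\begin{proof}
By Gaussian tail bounds and Borel--Cantelli, $\bar B'(x)$ and $B(x)-\bar B(x)$ are almost surely $O(\sqrt{\log x})$ as $x\to\infty$. We may therefore choose $M$ so that the event
\[
G=\Big\{\sigma|\bar B'(x)|+\eps^{-1}\sigma^2\big(B(x)-\bar B(x)\big)^2\le\eps x+M\ \text{ for all }x\ge0\Big\}
\]
has probability at least $3/4$. We have $\sigma|(|f|^2)'(B-\bar B)|\le\eps|f'|^2+\eps^{-1}\sigma^2(B-\bar B)^2|f|^2$. So on $G$, \eqref{eq:form} gives
\begin{equation}\label{eq:formbound}
\cE_B(f)\ge(1-\eps)\int\big(|f'|^2+x|f|^2\big)\dd x-M\|f\|^2\qquad\text{for all }f\in L^* .
\end{equation}

For $x\in\R$ define
\begin{equation}\label{eq:V}
V(x)=x+\frac{2\theta}{\pi}k(r-x)=
\begin{cases}r-k(r-x)^2,&x\le r,\\ x,&x\ge r.\end{cases}
\end{equation}
The second expression follows from \eqref{eq:k} and shows that $V$ is increasing. For $x\ge0$ let $\gamma(x)=(1-\eps)(V(x)-x)/\sigma$ and $\tilde B(x)=B(x)+\int_0^x\gamma$. Then
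\[
\cE_{\tilde B}(f)=\cE_B(f)+(1-\eps)\int(V(x)-x)|f|^2\,\dd x,\qquad \frac12\|\gamma\|^2\le\frac\beta2W(r).
\]
For the rest of this proof, $\Lambda_i$, $f_i$ and $m_i$ refer to $\cE_{\tilde B}$. The Cameron--Martin formula reads
\begin{equation}\label{eq:CM}
Q(s)=\E\exp\Big(-\frac\beta2\sum_i\varphi(s-\Lambda_i)-\int\gamma\,\dd B-\frac12\|\gamma\|^2\Big).
\end{equation}

Whenever $g(x-q)\ne0$ we have $q<x$, and so $V(q)\le V(x)$. Thus \eqref{eq:Planch} implies
\[
\int\big(p^2+V(q)\big)m_i\,\dd\Gamma\le1+\int\big(|f_i'|^2+V|f_i|^2\big)\dd x .
\]
Combine this with $\Lambda_i=\cE_{\tilde B}(f_i)$, the bound \eqref{eq:formbound} and the definition of $r$. On $G$ we get
\[
s-\Lambda_i\le\int u\,m_i\,\dd\Gamma,\qquad u(p,q):=(1-\eps)\big(r-p^2-V(q)\big).
\]
The function $\varphi$ is positive, increasing and convex. Hence Jensen's inequality and \eqref{eq:Bessel} give, on $G$,
\begin{equation}\label{eq:BL}
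\sum_i\varphi(s-\Lambda_i)\le\sum_i\int\varphi(u)\,m_i\,\dd\Gamma\le\int_{q>-\pi}\varphi(u)\,\dd\Gamma
\le\int_{q>-\pi}\big(\theta u_++e^{-\theta|u|}\big)\dd\Gamma .
\end{equation}
By \eqref{eq:V}, $u_+\le(k(r-q)^2-p^2)_+$, so the term $\theta u_+$ contributes at most $F(r+\pi)$. For the other term, put $c=t_0^{1/3}/2$. Then $\theta|u|\ge c\,(|p|-k(r-q))^2$ for $q\le r$, and $\theta|u|\ge c\,(p^2+q-r)$ for $q\ge r$. Since $r\ge1$, this term contributes at most $C'r$, with $C'$ depending only on $t_0$.

Finally, restrict the expectation \eqref{eq:CM} to $G\cap\{\int\gamma\,\dd B\le0\}$, which has probability at least $1/4$. This gives
\[
Q(s)\ge\frac14\exp\Big(-\frac\beta2\big(F(r+\pi)+W(r)+C'r\big)\Big),
\]
and the lemma follows from \eqref{eq:split}.
\end{proof}

\medskip
\noindent{\bf Tail probabilities at long and intermediate times.}
The passage from $Q$ to the tail is the usual one, as in \cite[Section 3.1]{CG}.

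\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $P(s)=\Prob(\cH_\beta(t)\le-\theta s)$ and fix $0<\eps\le\frac12$. Splitting the left side of \eqref{eq:id} according to whether $\cH_\beta(t)\le-\theta s$ gives
\begin{equation}\label{eq:transfer}
Q\big((1+\eps)s\big)-\exp\big(-b\,e^{\eps\theta s}\big)\le P(s)\le e^bQ(s).
\end{equation}
By Lemma \ref{lem:up} and \eqref{eq:Psi}, for $s>3$,
\[
\log P(s)\le b-\frac\beta2(1-3/s)^3\,\Psi(s).
\]
Let $\lambda=(1+2\eps)/(1-\eps)$. By Lemma \ref{lem:low} and \eqref{eq:Psi}, for all large $s$ and all $t\ge t_0$,
\[
Q\big((1+\eps)s\big)\ge\frac14\exp\Big(-\frac\beta2\lambda^3\Psi(s)-C\lambda s\Big).
\]
Because $\Psi(s)\le s^3/12$, the double exponential in \eqref{eq:transfer} is less than half of this lower bound once $s$ is large, uniformly in $t\geq t_0$. Hence
\[
\log P(s)\ge-\frac\beta2\lambda^3\Psi(s)-C\lambda s-\log8 .
\]
Divide both bounds by $\Psi(s)$ and recall that $\Psi(s)/s\to\infty$ uniformly. Letting $s\to\infty$ and then $\eps\to0$ proves \eqref{eq:main}. The choice $s=-zt^{2/3}$ gives \eqref{eq:LDP}.
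\end{proof}

Uniformity in time now gives the crossover bounds stated in \cite{CGKLT}, with the constants there equal to $K_1=1$ and $K_2=(1+\eps)/12$. The sharp constant in the lower bound was obtained earlier in \cite{Zhong}.

\begin{corollary}\label{cor}
For $\eps,\delta\in(0,\frac13)$ and $t_0>0$ there is $s_0$ such that for all $s\ge s_0$ and $t\ge t_0$,
\begin{align*}
\Prob\big(\cH(t)\le-st^{1/3}\big)&\le e^{-\frac{4(1-\eps)}{15\pi}t^{1/3}s^{5/2}}+e^{-s^{3-\delta}-\eps t^{1/3}s}+e^{-\frac{1-\eps}{12}s^3},\\
\Prob\big(\cH(t)\le-st^{1/3}\big)&\ge e^{-\frac{4(1+\eps)}{15\pi}t^{1/3}s^{5/2}}+e^{-\frac{1+\eps}{12}s^3}.
\end{align*}
\end{corollary}

\begin{proof}
For large $s$, Theorem \ref{thm:main} with $\beta=2$ gives $2e^{-(1+\eps)\Psi(s)}\le P(s)\le e^{-(1-\eps/2)\Psi(s)}$. The lower bound then follows from \eqref{eq:Psi}.

For the upper bound put $\zeta=s/\theta^2$, so that
\[
\Psi(s)=s^3\zeta^{-3}\Phi_-(-\zeta)=\theta s^{5/2}\zeta^{-5/2}\Phi_-(-\zeta).
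\]
By the two asymptotics of $\Phi_-$, there is $R=R(\eps)$ such that the first term in the corollary bounds $P(s)$ when $\zeta\ge R$, and the third does when $\zeta\le1/R$. In between, $\Psi(s)\ge c_Rs^3$ with $c_R>0$, and $\theta s\le\sqrt R\,s^{3/2}$. So the second term bounds $P(s)$ there for large $s$.
\end{proof}

\medskip
\noindent{\bf Extensions and summary.}
The two lemmas use only that $\varphi$ is increasing and convex, with $0\le\varphi(u)-\theta u_+\le C_0e^{-c_0|u|}$ uniformly in $t\ge t_0$. For any $L>0$ they thus apply to $\varphi(u)=\frac{2L}{\beta}\log(1+e^{t^{1/3}u})$, with $\theta=2Lt^{1/3}/\beta$ and $\Psi(r)=\theta^6\Phi_-(-r/\theta^2)$. This recovers the two-parameter limit of \cite[Theorem 1.2]{Tsai}.

In summary, the rate function and its crossover come from the quadratic equation \eqref{eq:k}. The exponent is $3$ when the linear term dominates and $5/2$ when the quadratic term does. The Supplementary Material shows that the potential \eqref{eq:V} also solves the electrostatic problem of \cite{CGKLT}. We neither prove nor use an LDP for the Airy point process, and we do not address the conjecture of \cite{CGKLT} on Brownian initial data.

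\newpage

\begin{center}
{\large Supplementary Material for {\it Coherent states give the left tail of the narrow wedge KPZ equation}}
\end{center}

The proofs in the Letter do not depend on this supplement. Its purpose is to recover the electrostatic form of the rate function given in \cite{CGKLT}. The link between the semiclassical and Coulomb-gas pictures was described at a physical level of rigor in \cite{KLD}.

\section*{A) The electrostatic variational formula}

Fix $\zeta=-z>0$ and let $\aden(a)=\sqrt{a_+}/\pi$. The cost function of \cite{CGKLT} is
\[
\Sigma(\mu)=\int(\zeta-a)_+\,\mu(a)\,\dd a+J(\mu-\aden)+U(\mu),
\]
where
\[
J(\nu)=-\iint\log|a-a'|\,\nu(a)\nu(a')\,\dd a\,\dd a',\qquad U(\mu)=\frac43\int_{-\infty}^0|a|^{3/2}\mu(a)\,\dd a .
\]
Call a density $\mu\ge0$ admissible if $U(\mu)<\infty$ and $\nu=\mu-\aden$ has the following properties: $\int\log(2+|a|)|\nu(a)|\,\dd a<\infty$, $\int\nu=0$, and the integral $J(\nu)$ converges absolutely.

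\begin{lemma}
The minimum of $\Sigma$ over admissible densities is $\Phi_-(z)$. With $u_0=\frac2{\pi^2}(\sqrt{1+\pi^2\zeta}-1)$, the unique minimizer is
\begin{equation}\label{eq:mustar}
\mu_*(a)=\Big(\frac1\pi\sqrt{a-u_0}+\frac1{2\pi^2}\log\Big|\frac{\sqrt{a-u_0}+\pi u_0/2}{\sqrt{a-u_0}-\pi u_0/2}\Big|\Big)\ind_{\{a>u_0\}} .
\end{equation}
\end{lemma}

The proof occupies the three subsections below.

\subsection*{A.1) The candidate as a density of states.}
Take $\theta=1$ and $r=\zeta$ in \eqref{eq:V}. Then $V(0)=u_0$ and $\sqrt{\zeta-u_0}=k(\zeta)=\pi u_0/2$. The image of $\dd p/2\pi$ under $p\mapsto p^2+v$ has density $n_v(a)=\frac1{2\pi}(a-v)^{-1/2}\ind_{\{a>v\}}$, and $\aden=\int_0^\infty n_q\,\dd q$. Define $\mu_*=\int_0^\infty n_{V(q)}\,\dd q$.

On $[u_0,\zeta]$ the inverse of $V$ is $v\mapsto v-\frac2\pi\sqrt{\zeta-v}$. Hence
\[
\nu_*:=\mu_*-\aden=\int n_v\,\eta(v)\,\dd v,\qquad
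\eta(v)=\frac{\ind_{\{u_0<v<\zeta\}}}{\pi\sqrt{\zeta-v}}-\ind_{\{0<v<u_0\}} .
\]
This integral is elementary and gives \eqref{eq:mustar}. Since $\int\eta=0$, we have $\nu_*(a)=O(a^{-3/2})$ at infinity and $\int\nu_*=0$. The only singularity of $\nu_*$ is logarithmic, so
\begin{equation}\label{eq:abs}
\int\big|\log|a-a'|\big|\,|\nu_*(a')|\,\dd a'=O\big(\log(2+|a|)\big).
\end{equation}
In particular $\mu_*$ is admissible.

\subsection*{A.2) Optimality.}
For fixed $a$, as $A\to\infty$ and uniformly in $v\in[0,\zeta]$,
\[
\int_{-\infty}^A\log|a-a'|\,n_v(a')\,\dd a'=\frac1\pi\int_0^{\sqrt{A-v}}\log|p^2+v-a|\,\dd p
=\frac{\sqrt A}{\pi}(\log A-2)+\sqrt{(v-a)_+}+o(1).
\]
Integration against $\eta$ removes the divergent term. We also have the beta integral $(\zeta-a)_+=\frac2\pi\int_{-\infty}^\zeta\sqrt{(v-a)_+/(\zeta-v)}\,\dd v$. Together these give
\[
T(a):=(\zeta-a)_+-2\int\log|a-a'|\,\nu_*(a')\,\dd a'
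=2\int_{-\infty}^{u_0}\sqrt{(v-a)_+}\Big(\frac1{\pi\sqrt{\zeta-v}}+\ind_{\{v>0\}}\Big)\dd v .
\]
Thus $T\ge0$ everywhere, and $T=0$ on the support $[u_0,\infty)$ of $\mu_*$. For admissible $\mu$, the bound \eqref{eq:abs} allows us to expand $J$ around $\nu_*$, and we find
\[
\Sigma(\mu)-\Sigma(\mu_*)=\int T\mu+U(\mu)+J(\mu-\mu_*).
\]

If $\int\nu=0$ and $J(\nu)$ converges absolutely, then $J(\nu)=\int_0^\infty|\hat\nu(\omega)|^2\,\dd\omega/\omega$. This classical formula follows by dominated convergence from $-\log|x|=\int_0^\infty(\cos\omega x-\cos\omega)\,\dd\omega/\omega$, whose truncations are bounded by $2|\log|x||$. So all three terms above are nonnegative, and the last vanishes only when $\mu=\mu_*$ almost everywhere.

\subsection*{A.3) The value of the minimum.}
Let $S(\zeta)$ denote the minimum, and let
\[
N_\zeta(a)=\int_{-\infty}^a\mu_*=\frac1\pi\int_0^\infty\sqrt{(a-V(q))_+}\,\dd q ,
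\]
which is jointly continuous in $(\zeta,a)$. For $\zeta<\zeta'$, use the minimizer of each problem as a competitor in the other. This gives
\[
\int_\zeta^{\zeta'}N_{\zeta'}(a)\,\dd a\le S(\zeta')-S(\zeta)\le\int_\zeta^{\zeta'}N_\zeta(a)\,\dd a .
\]
Hence $S'(\zeta)=N_\zeta(\zeta)=\frac1\pi\int_0^\zeta k=\Psi'(\zeta)$. Also $0\le S(\zeta)\le\Sigma(\aden)$, which tends to $0$ as $\zeta\to0$. Therefore $S(\zeta)=\Psi(\zeta)=\Phi_-(z)$. \qed

\end{document}
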